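# The displacements of a composition of $N$ projections onto closed convex sets in Hilbert space lie in $\ell^{2,N}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be the composition of the projections onto $N\ge2$ nonempty closed convex subsets of a real Hilbert space. The sets need not intersect, and $T$ need not have a fixed point. Bauschke proved that the displacements $\delta_k=\|T^kx-T^{k+1}x\|$ tend to zero. We prove that $\sum_k k^{N/2-1}\delta_k^N<\infty$, with an explicit bound. In infinite dimensions this is the exact rate: a nonincreasing nonnegative sequence is dominated by the displacements for some $N$ sets if and only if it satisfies the same condition. Examples in Euclidean spaces of sufficiently large dimension come arbitrarily close to the exponent $N$. In particular, the displacements for three sets in a Euclidean space need not be square summable.

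## 1. The problem

Throughout,

$$\boxed{X\text{ is a real Hilbert space and }N\ge 2,}$$

$$\boxed{P_1,\dots,P_N\text{ are the projections onto nonempty closed convex sets }C_1,\dots,C_N\subseteq X,}$$

and we abbreviate

$$\boxed{T=P_N\cdots P_1,\qquad \delta_k(x)=\|T^kx-T^{k+1}x\|.}$$

Since $T$ is nonexpansive, $\delta_k(x)$ is nonincreasing in $k$. Bauschke [5, Theorem 3.1] proved that $\delta_k(x)\to0$, which settled the zero displacement conjecture of [7]. We ask how slow this convergence can be. The answer depends on the number of sets: we show that

$$\sum_{k\ge1}k^{N/2-1}\,\delta_k(x)^N<\infty\qquad\text{for every }x\in X. \tag{1}$$

In other words, the displacements belong to the Lorentz space $\ell^{2,N}$. Conversely, if $\dim X=\infty$, then every nonincreasing nonnegative sequence in $\ell^{2,N}$ is dominated by the displacements for a suitable choice of $N$ sets.

Here is how (1) relates to earlier work. Bauschke's theorem was extended to firmly nonexpansive and averaged mappings in [8, 9]. Kohlenbach [14] extracted a polynomial rate from its proof, and Sipoş [17] obtained rates for averaged mappings. To our knowledge, these are the published rates for arbitrary sets, and they come without matching lower bounds.

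More is known in special cases. If the sets intersect, then $\delta_k(x)=o(k^{-1/2})$ [15, Theorem 3.2], and for linear subspaces $\delta_k(x)=o(k^{-1})$ [3]. For affine subspaces, a theorem of Reich and Zalas [15, Theorem 4.3], applied to $x-Tx$, gives $\delta_k(x)=O(k^{-1/2})$. For $N=2$, (1) is the familiar square summability, which comes from the decrease of the distance between consecutive projections; see [6] for the two-set theory. For $N\ge3$, the cycles admit no variational characterization [4], and we shall see that square summability can fail, even in finite dimensions.

The proof of (1) uses the product space $X^N$ and the shift operator, as in [5]. We construct approximate cycles at geometrically spaced scales and add up their variational inequalities, with weights given by a fractional derivative of order close to $2/N$. A second estimate passes from approximate cycles to the orbit. The converse is proved in Section 4.

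## 2. Preliminaries

We give $X^N$ the inner product $\langle z,w\rangle=\sum_n\langle z_n,w_n\rangle$ and write $\bar z=\frac1N\sum_n z_n$. Let

$$\boxed{Rz=(z_N,z_1,\dots,z_{N-1}),\qquad M=I-R,\qquad Qz=(\bar z,\dots,\bar z),\qquad \zeta=e^{2\pi i/N}.}$$

Then $R$ is an isometry with $R^N=I$, and $Q$ is an orthogonal projection with $QM=0$.

**Proposition 2.1.** *For $z\in X^N$ and $1\le n\le N$,*
$$\langle Mz,z\rangle=\tfrac12\|Mz\|^2\qquad\text{and}\qquad\|z_n-\bar z\|\le\tfrac12\sqrt N\,\|Mz\|.$$
*Consequently, $M+tQ$ is strongly monotone for every $t>0$.*

*Proof.* The identity holds because $\|Rz\|=\|z\|$. Going from $m$ to $n$ in both directions around the cycle gives $2\|z_n-z_m\|\le\sum_l\|(Mz)_l\|\le\sqrt N\|Mz\|$. Averaging over $m$ proves the inequality. It follows that $\langle (M+tQ)z,z\rangle\ge 2N^{-2}\|z-Qz\|^2+t\|Qz\|^2$. ☐

**Fact 2.2** (Stampacchia). *Let $A$ be a bounded, linear, strongly monotone operator on a real Hilbert space, and let $C$ be a nonempty closed convex subset. Then there is a unique $z\in C$ with $\langle Az,z-w\rangle\le0$ for all $w\in C$.*

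*Proof.* See [13, Chapter II, Theorem 2.1]. ☐

**Fact 2.3.** *Let $0<\alpha<1$ and $\gamma_\alpha=\Gamma(1-\alpha)/\alpha$. For $h\in\mathbb R$,*
$$\kappa_\alpha(h):=\int_0^\infty(1-e^{ih\omega})\,\omega^{-1-\alpha}\,d\omega=\gamma_\alpha|h|^\alpha e^{-i\operatorname{sgn}(h)\pi\alpha/2}.$$

*Proof.* See [16, Lemma 14.11]. ☐

Since $1-\zeta^r=2\sin(\pi r/N)\,e^{i(\pi r/N-\pi/2)}$, we obtain

$$\operatorname{Re}\big[(1-\zeta^r)\kappa_\alpha(h)\big]=2\gamma_\alpha|h|^\alpha\sin\frac{\pi r}N\,\sin\Big(\frac{\pi r}N-\operatorname{sgn}(h)\frac{\pi\alpha}2\Big). \tag{2}$$

For $N\ge3$, $r=1$ and $h>0$, this changes sign at $\alpha=2/N$. That sign change is the source of the exponent in (1), in both the upper and the lower bounds.

The weights in the next result play the role of a multiplier in the sense of Zames and Falb [18].

**Proposition 2.4.** *Let $0<\alpha<2/N$ and $\ell_1,\dots,\ell_m\ge0$. There are numbers $w_{jl}\ge0$, for $0\le j<l\le m$, with the following properties.*

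(i) *$\sum_{j<l}w_{jl}=\ell_l^{1-\alpha}$ for each $l\ge1$, and $\sum_{l>j}w_{jl}\le\ell_j^{1-\alpha}$ for each $j\ge1$.*

(ii) *$\sum_l w_{0l}=(\ell_1+\dots+\ell_m)^{1-\alpha}$.*

(iii) *If $z^0=0$ and $z^1,\dots,z^m\in X^N$, then $\sum_{0\le j<l\le m}w_{jl}\langle Mz^l,z^l-z^j\rangle\ge0$.*

*Proof.* Put $\tau_0=0$, $\tau_l=\ell_1+\dots+\ell_l$, $I_0=\left]-\infty,0\right]$ and $I_l=\left]\tau_{l-1},\tau_l\right]$. Define
$$w_{jl}=\alpha(1-\alpha)\int_{I_l}\int_{I_j}(\tau-\tau')^{-1-\alpha}\,d\tau'\,d\tau.$$
Items (i) and (ii) follow from the formula
$$\alpha(1-\alpha)\int_a^b\int_{-\infty}^a(\tau-\tau')^{-1-\alpha}\,d\tau'\,d\tau=(b-a)^{1-\alpha}$$
and its mirror image.

For (iii), let $u:\mathbb R\to X^N$ equal $z^l$ on $I_l$ and $0$ on $\left]\tau_m,\infty\right[$. The sum in question is $\alpha(1-\alpha)$ times
$$J=\int_0^\infty h^{-1-\alpha}\int_{\mathbb R}\langle Mu(\tau),u(\tau)-u(\tau-h)\rangle\,d\tau\,dh.$$
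In the complexification of $X^N$, decompose $u=\sum_{r=0}^{N-1}u_r$ orthogonally, with $Ru_r=\zeta^ru_r$. By Plancherel's theorem, the inner integral equals
$$\frac1{2\pi}\sum_{r=1}^{N-1}\int_{\mathbb R}\operatorname{Re}\big[(1-\zeta^r)(1-e^{ih\omega})\big]\,\|\hat u_r(\omega)\|^2\,d\omega.$$
Each $u_r$ is a compactly supported step function, so $\|\hat u_r(\omega)\|^2=O((1+\omega^2)^{-1})$. Moreover, $\int_0^\infty|1-e^{ih\omega}|h^{-1-\alpha}dh$ is a finite constant times $|\omega|^\alpha$. Fubini's theorem therefore gives
$$J=\frac1{2\pi}\sum_{r=1}^{N-1}\int_{\mathbb R}\operatorname{Re}\big[(1-\zeta^r)\kappa_\alpha(\omega)\big]\,\|\hat u_r(\omega)\|^2\,d\omega.$$
As $\pi r/N\pm\pi\alpha/2\in[0,\pi]$, formula (2) shows that $J\ge0$. ☐

Next we compare the orbit with an arbitrary approximate fixed point. For linear subspaces and $\xi=0$, the estimate below is the Ritt property of $T$; see [3]. Its proof adapts the weighted energy argument behind the smoothing effect of gradient flows [10].

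**Proposition 2.5.** *For all $x,\xi\in X$ and $m\ge1$,*
$$\delta_m(x)\le 6N\Big(\frac{\|x-\xi\|}m+\|\xi-T\xi\|\Big).$$

*Proof.* For $a\in X$, let $y_0(a)=a$, $y_n(a)=P_ny_{n-1}(a)$ and $s_n(a)=y_{n-1}(a)-y_n(a)$. The indices $1\le n\le N$ give vectors $y(a),s(a)\in X^N$. By the variational characterization of projections,
$$E(a,a'):=\langle s(a),y(a)-y(a')\rangle\ge0.$$
Expanding $\|y_{n-1}(a)-y_{n-1}(a')\|^2$ and summing over $n$ yields
$$\|a-a'\|^2-\|Ta-Ta'\|^2=\|s(a)-s(a')\|^2+2E(a,a')+2E(a',a). \tag{3}$$

Write $x_k=T^kx$, $d_k=x_k-x_{k+1}$, $\delta_k=\|d_k\|$, and
$$b=\xi-T\xi,\quad r_k=\|x_k-\xi\|,\quad \rho=r_0+m\|b\|,\quad v_k=s(x_k)-s(\xi),\quad E_k=E(\xi,x_k).$$
We have $r_{k+1}\le\|x_{k+1}-T\xi\|+\|b\|$ and $\|x_{k+1}-T\xi\|\le r_k\le r_0+k\|b\|$. So (3) gives
$$\|v_k\|^2+2E_k\le r_k^2-\|x_{k+1}-T\xi\|^2\le r_k^2-r_{k+1}^2+2r_0\|b\|+(2k+1)\|b\|^2.$$
Hence
$$\sum_{k=0}^{m-1}\big(\|v_k\|^2+2E_k\big)\le\rho^2. \tag{4}$$
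Another application of (3) gives
$$g_k:=\delta_k^2-\delta_{k+1}^2\ge\|v_k-v_{k+1}\|^2+2E(x_k,x_{k+1}). \tag{5}$$

Define $K:X^N\to X^N$ by $(Kz)_n=z_1+\dots+z_n$, so that $\|K\|\le N$. Then
$$y(x_k)-y(x_{k+1})=(d_k,\dots,d_k)-K(v_k-v_{k+1}).$$
Take the inner product with $v_k$, whose coordinates add up to $d_k-b$. The result is
$$\langle d_k-b,d_k\rangle=E(x_k,x_{k+1})+E_k-E_{k+1}+\langle v_k,K(v_k-v_{k+1})\rangle.$$
The left side is at least $\frac12(\delta_k^2-\|b\|^2)$. Using (5), we deduce
$$\delta_{k+1}^2\le\|b\|^2+2(E_k-E_{k+1})+2N\|v_k\|\sqrt{g_k}. \tag{6}$$

Put $\Sigma=\sum_{k=1}^mk\delta_k^2$ and $Y=(4\rho^2+3\Sigma)^{1/2}$. Summation by parts and $\delta_0\le2r_0+\|b\|\le2\rho$ show that
$$\sum_{k=0}^{m-1}(k+1)(E_k-E_{k+1})\le\sum_{k=0}^{m-1}E_k,\qquad \sum_{k=0}^{m-1}(k+1)^2g_k\le\sum_{k=0}^{m-1}(2k+1)\delta_k^2\le Y^2.$$
Now multiply (6) by $k+1$ and sum over $0\le k<m$. By (4) and the Cauchy–Schwarz inequality, $\Sigma\le2\rho^2+2N\rho Y$. Thus $Y^2\le10\rho^2+6N\rho Y$, which forces $Y\le7N\rho$. Finally, $\frac32m^2\delta_m^2\le3\Sigma\le49N^2\rho^2$, so $m\delta_m\le6N\rho$. ☐

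## 3. Main result

**Theorem 3.1.** *Let $x\in X$ and $D=\big(\sum_{n=1}^N\|x-P_nx\|^2\big)^{1/2}$. Then*
$$\Big(\sum_{k\ge1}k^{N/2-1}\,\|T^kx-T^{k+1}x\|^N\Big)^{1/N}\le68\,N D.$$

*Proof.* After a translation, $x=0$. Write $\delta_k=\delta_k(0)$. Let $C=C_1\times\dots\times C_N$ and $c=(P_10,\dots,P_N0)\in C$, so that $\|c\|=D$.

For $l\ge1$, put $t_l=4^{-l}/N$. Proposition 2.1 and Fact 2.2 provide $z^l\in C$ with
$$\langle(M+t_lQ)z^l,z^l-w\rangle\le0\qquad\text{for all }w\in C. \tag{7}$$
Set $e_l=t_l\|Qz^l\|^2$.

`Step 1:` $\delta_k\le D$ for all $k$.

If $\xi\in X$ and $\eta=P_n\xi$, then $\langle\xi-\eta,\eta\rangle\ge\langle\xi-\eta,c_n\rangle$. Therefore
$$\|\xi\|^2\ge\|\eta\|^2+2\langle\xi-\eta,c_n\rangle+\|\xi-\eta\|^2\ge\|\eta\|^2-\|c_n\|^2.$$
Applying this for $n=1,\dots,N$ gives $\delta_k\le\delta_0=\|T0\|\le D$.

`Step 2:` $\langle Mz^l,z^l\rangle+e_l\le2D^2$, and hence $\|Mz^l\|\le2D$.

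Call the left side of the first inequality $a$. Since $QM=0$, Proposition 2.1 gives $\|(M+t_lQ)z^l\|^2=\|Mz^l\|^2+t_le_l\le2a$. Taking $w=c$ in (7) yields $a\le D\sqrt{2a}$.

`Step 3:` $\langle Mz^l,z^l-z^j\rangle+e_l\le\frac14(e_j+e_l)$ for $1\le j<l$.

By (7) with $w=z^j$, the left side is at most
$$t_l\langle Qz^l,Qz^j\rangle\le\sqrt{t_l/t_j}\,\sqrt{e_je_l}\le\tfrac12\sqrt{e_je_l}.$$

`Step 4:` $\big(\sum_{l\ge1}e_l^{N/2}\big)^{1/N}\le2D$.

Fix $m$ and $0<\alpha<2/N$. Apply Proposition 2.4 with $\ell_l=e_l^{1/\alpha}$, and put
$$\tau=\sum_{l=1}^m\ell_l=\sum_{l=1}^m\ell_l^{1-\alpha}e_l.$$
Multiply the first inequality of `Step 2` by $w_{0l}$ and the inequality of `Step 3` by $w_{jl}$, and add them all. By item (iii), the terms containing $M$ have a nonnegative sum. By items (i) and (ii), what remains is
$$\tau=\sum_{0\le j<l\le m}w_{jl}e_l\le2D^2\tau^{1-\alpha}+\frac14\sum_{1\le j<l\le m}w_{jl}(e_j+e_l)\le2D^2\tau^{1-\alpha}+\frac\tau2.$$
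Thus $\big(\sum_{l\le m}e_l^{1/\alpha}\big)^\alpha\le4D^2$. Let $\alpha\uparrow2/N$, and then let $m\to\infty$.

`Step 5:` For each $l\ge1$, there is $\xi\in X$ with $\|\xi\|\le2^l\sqrt{e_l}+\sqrt N D$ and $\|\xi-T\xi\|\le2^{-l}\sqrt{e_l}$.

Let $z=z^l$ and $\xi=z_0=z_N$. By the definition of $e_l$, we have $\|\bar z\|=2^l\sqrt{e_l}$. The first bound now follows from Proposition 2.1 and `Step 2`.

For the second bound, we argue as in [5]. Inequality (7) says that $z=P_C(Rz-t_lQz)$, that is, $z_n=P_n(z_{n-1}-t_l\bar z)$ for all $n$. By induction, $\|P_n\cdots P_1\xi-z_n\|\le nt_l\|\bar z\|$. Take $n=N$.

`Step 6:` $\big(\sum_{l\ge0}(2^l\delta_{4^l})^N\big)^{1/N}\le34ND$.

Put $e_0=0$. Combining `Step 1`, `Step 5` and Proposition 2.5 with $m=4^l$, we get
$$2^l\delta_{4^l}\le12N\sqrt{e_l}+D\min\{2^l,\,6N^{3/2}2^{-l}\}\qquad(l\ge0).$$
Splitting the sum where the two entries cross shows that the minima add up to at most $4(6N^{3/2})^{1/2}\le10N$. The claim follows from `Step 4` and Minkowski's inequality.

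`Last Step:` The asserted inequality holds.

By monotonicity, $\sum_{4^l\le k<4^{l+1}}k^{N/2-1}\delta_k^N\le2^N(2^l\delta_{4^l})^N$. Sum over $l\ge0$ and use `Step 6`. ☐

**Corollary 3.2.** *With $x$ and $D$ as in Theorem 3.1, the following hold.*

(i) *$\sqrt k\,\delta_k(x)\le68ND$ for all $k\ge1$, and $\sqrt k\,\delta_k(x)\to0$.*

(ii) *For $\epsilon>0$, at most $(68ND/\epsilon)^N$ of the intervals $[4^l,4^{l+1}[$ contain an integer $k$ with $\sqrt k\,\delta_k(x)>\epsilon$.*

(iii) *$\liminf_k\sqrt k\,(\log k)^{1/N}\delta_k(x)=0$.*

*Proof.* For $4^l\le k<4^{l+1}$, we have $\sqrt k\,\delta_k(x)\le2\cdot2^l\delta_{4^l}(x)$. So (i) and (ii) follow from `Step 6`. Item (iii) follows from (1), because $\sum1/(k\log k)$ diverges. ☐

*Remark* 3.3. `Step 4` is akin to the relaxed quasi-orthogonality of nested Galerkin approximations, proved by Feischl [11]. Square summability can fail in that setting too [12]. We have not tried to optimize the factor $68N$.

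## 4. Sharpness

Let $H$ be a real Hilbert space, let $U:H\to H$ be a linear isometry with $U^N=I$, and set

$$\boxed{\beta(f,g)=\langle f-Uf,g\rangle.}$$

Since $\beta(f,f)=\frac12\|f-Uf\|^2$, the map $f\mapsto\beta(f,f)^{1/2}$ is a seminorm.

Call a positive sequence $(e_j)_{j\ge1}$ *tame* if $\frac12\le e_{j+1}/e_j\le2$ for all $j$. For $p\ge2$, call $(H,U)$ *$p$-admissible* if there is an integer $B\ge20$ with the following property: for every tame $(e_j)\in\ell^{p/2}$, there is a bounded sequence $(q_j)$ in $H$ such that

$$\beta(q_l,q_j-q_l)\ge e_l\quad\text{and}\quad\beta(q_j,q_l-q_j)\ge-(B^{l-j}-1)e_j\qquad\text{whenever }j<l. \tag{8}$$

**Proposition 4.1.** *Let $(H,U)$ be $p$-admissible, and let $(a_k)_{k\ge1}$ be nonincreasing and nonnegative, with $\sum_kk^{p/2-1}a_k^p<\infty$. Then there are $N$ nonempty closed convex sets in $\mathbb R\times H$ for which $\delta_k(0)\ge a_k$ for all $k\ge1$.*

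*Proof.* We may assume that $a_1>0$.

`Step 1:` Construction of the sets.

Put $\Lambda=2B^2$ and $\epsilon_j=\Lambda^j(a_{\Lambda^{j-1}})^2$ for $j\ge1$. By Cauchy condensation, $(\epsilon_j)\in\ell^{p/2}$. The sequence $e_j=\sum_{m\ge1}2^{-|j-m|}\epsilon_m$ is tame and dominates $(\epsilon_j)$. It lies in $\ell^{p/2}$ by Young's inequality. Take $(q_j)$ as in (8), and let
$$t_j=t\Lambda^{-j},\qquad r_j=\sqrt{e_j/t_j},\qquad z_j=(r_j,q_j),$$
where $t\in\left]0,1/N\right]$ is so small that $r_1\ge\sup_j\|q_j\|$. Then $r_{j+1}\ge Br_j$ and $\|z_j\|\le2r_j$.

Let $F$ be the closed convex hull of the points $z_j$. Define $V(r,q)=(r,Uq)$ and $C_n=V^{-n}F$. Then $P_n=V^{-n}P_FV^n$. Since $V^N=I$, we get $T=S^N$, where $S=P_FV$.

`Step 2:` $S\big(z_l-(t_lr_l,0)\big)=z_l$ for all $l$.

We have $V(z_l-(t_lr_l,0))=z_l-(t_lr_l,q_l-Uq_l)$. So it suffices to check that, for all $j$,
$$\langle(t_lr_l,q_l-Uq_l),z_j-z_l\rangle=e_l(r_j/r_l-1)+\beta(q_l,q_j-q_l)\ge0.$$
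For $j<l$, use the first inequality of (8). For $j>l$, use the second one together with $r_j/r_l\ge B^{j-l}$.

`Step 3:` The points $u_m=S^m0$ satisfy $\|u_m\|\le r_{l+1}/4$ whenever $m\le1/t_l$.

By `Step 2` and nonexpansiveness,
$$\|u_{m+1}-z_l\|\le\|u_m-z_l+(t_lr_l,0)\|\qquad\text{for all }m,l. \tag{9}$$
For $m\le1/t_l$, this gives $\|u_m\|\le2\|z_l\|+mt_lr_l\le5r_l\le r_{l+1}/4$.

`Last Step:` The lower bound.

Square (9), with $l+1$ in place of $l$. For $m\le1/t_l$, `Step 3` and $t_{l+1}\le\frac12$ give
$$\|u_{m+1}-z_{l+1}\|^2\le\|u_m-z_{l+1}\|^2-\tfrac32e_{l+1}+t_{l+1}e_{l+1}\le\|u_m-z_{l+1}\|^2-e_{l+1}.$$
Given $k\ge1$, choose $l$ with $\Lambda^{l-1}\le k<\Lambda^l$. Then $(k+1)N\le1/t_l$, and therefore
$$Ne_{l+1}\le\|u_{kN}-z_{l+1}\|^2-\|u_{(k+1)N}-z_{l+1}\|^2\le5r_{l+1}\,\delta_k(0).$$
Since $e_{l+1}\ge\frac12\epsilon_l\ge\frac12\Lambda^la_k^2$, we conclude that
$$\delta_k(0)\ge\frac N5\sqrt{t_{l+1}e_{l+1}}\ge\frac N5\sqrt{\frac t{2\Lambda}}\;a_k.$$
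Dilating the sets removes the constant. ☐

In part (iii) of the next result, coordinates are reused for widely separated scales, as in Assouad's embedding theorem [2]. The example was suggested by the vertical curves in the Heisenberg group studied by Antonelli and Young [1].

**Proposition 4.2.** *A $p$-admissible pair $(H,U)$ exists in each of the following cases:*

(i) *$p=N=2$, with $H=\mathbb R$;*

(ii) *$p=N\ge3$, with $H$ separable;*

(iii) *$2<p<N$, with $H$ finite-dimensional.*

*Proof.* Condition (8) is preserved when $(q_j)$ is multiplied by a positive number and $(e_j)$ by its square. We are thus free to rescale $(e_j)$. Below, $j<l$ and $n=l-j$. Tameness gives $\sum_{j<m\le l}e_m\le2^{n+1}e_j$.

(i): Let $U=-I$, so that $\beta(f,g)=2fg$. Assume that $\sum_m e_m\le1$, and put $q_j=1+\sum_{m>j}e_m\in[1,2]$. Then $e_l\le q_j-q_l\le2^{n+1}e_j$, and (8) holds with $B=20$.

In (ii) and (iii), $H$ is a complex Hilbert space with Hermitian product $(\cdot\,|\,\cdot)$, linear in the first argument. We regard it as a real space and let $U$ be multiplication by $\zeta$. Thus $\beta(f,g)=\operatorname{Re}[(1-\zeta)(f\,|\,g)]$. In both cases we put $\alpha=2/p\in\left]0,1\right[$.

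(ii): Let $H=L^2(\left]0,\infty\right[,\omega^{-1-\alpha}d\omega)$ and $\psi_\tau(\omega)=e^{i\tau\omega}-1$. Then $\|\psi_\tau\|^2=2\operatorname{Re}\kappa_\alpha(\tau)$. With $\phi=\operatorname{Re}[(1-\zeta)\kappa_\alpha]$, we have
$$\beta(\psi_a-\psi_b,\psi_c-\psi_d)=\phi(a-d)+\phi(b-c)-\phi(a-c)-\phi(b-d).$$
By (2), $\phi(h)=0$ for $h\ge0$, while $\phi(h)=\mu|h|^\alpha$ for $h<0$, with a constant $\mu>0$. In particular,
$$\beta(\psi_a-\psi_b,\psi_c-\psi_d)=0\qquad\text{if }\min\{a,b\}\ge\max\{c,d\}. \tag{10}$$

Define $0=\tau_0<\tau_1<\cdots$ by $\mu(\tau_j-\tau_{j-1})^\alpha=4e_j$. This sequence has a finite limit $\tau_\infty$, because $(e_j)\in\ell^{1/\alpha}$. Put
$$f_j=\psi_{\tau_j}-\psi_{\tau_{j-1}},\qquad q_j=\psi_{\tau_\infty}-\psi_{\tau_j}+\tfrac12f_j.$$
Then $(q_j)$ is bounded, $\beta(f_j,f_j)=4e_j$, and $q_j-q_l=\frac12\sum_{m=j}^{l-1}(f_m+f_{m+1})$. By (10),
$$\beta(q_l,q_j-q_l)=\tfrac14\beta(f_l,f_l)=e_l.$$
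The triangle inequality gives $\beta(q_j-q_l,q_j-q_l)^{1/2}\le2n\,2^{n/2}\sqrt{e_j}$. Hence
$$\beta(q_j,q_l-q_j)=-\beta(q_j-q_l,q_j-q_l)-e_l\ge-(4n^2+1)2^ne_j\ge-10^ne_j.$$
So (8) holds with $B=20$.

(iii): We construct a curve in a finite-dimensional space and then sample it. All constants depend only on $N$ and $p$.

`Step 1:` There are $\lambda>1$ and $c,h_0>0$ such that
$$\Psi(h):=\sum_{r\ge0}\lambda^{-r\alpha}\operatorname{Re}\big[(1-\zeta)(e^{i\lambda^rh}-1)\big]\ge3c\,h^\alpha\qquad\text{for }0<h\le h_0.$$

The function $G(s)=e^{-\alpha s}(1-e^{ie^s})$ is continuous, decays exponentially as $s\to\pm\infty$, and has integral $\kappa_\alpha(1)$. Hence, as $\lambda\downarrow1$, the Riemann sums
$$\log\lambda\sum_{r\in\mathbb Z}G(\log h+r\log\lambda)=h^{-\alpha}\log\lambda\sum_{r\in\mathbb Z}\lambda^{-r\alpha}(1-e^{i\lambda^rh})$$
converge to $\kappa_\alpha(1)$, uniformly in $h>0$. Since $2/N<\alpha<1$, formula (2) gives $\operatorname{Re}[(1-\zeta)\kappa_\alpha(1)]<0$. So for suitable $\lambda$ and $c$, the series defining $\Psi$, extended over all $r\in\mathbb Z$, is at least $4ch^\alpha$. The terms with $r<0$ contribute only $O(h)$, which proves the claim.

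From now on $\lambda$ is fixed. For $0<\theta<1$, splitting the sum at $\lambda^r|h|=1$ gives a constant $A_\theta$ such that
$$\sum_{r\ge0}\lambda^{-r\theta}\min\{2,\lambda^r|h|\}\le A_\theta|h|^\theta\qquad(h\in\mathbb R). \tag{11}$$
In particular, $|\Psi(h)|\le2A_\alpha|h|^\alpha$.

`Step 2:` There are an integer $d$, a bounded map $f:\mathbb R\to\mathbb C^d$ and a bounded $\frac\alpha2$-Hölder function $\sigma:\mathbb R\to\mathbb R$ such that, for all $\tau,\tau'$ and $h=\tau-\tau'$,
$$\big|\beta(f(\tau),f(\tau')-f(\tau))-\Psi(h)-\sigma(\tau')+\sigma(\tau)\big|\le c|h|^\alpha.$$

Choose $d$ so large that $\eta=\sum_{m\ge1}\lambda^{-md\alpha/2}$ satisfies $4\eta A_\alpha\le c$. With $b_0,\dots,b_{d-1}$ the standard basis of $\mathbb C^d$, let
$$f(\tau)=\sum_{r\ge0}\lambda^{-r\alpha/2}e^{i\lambda^r\tau}\,b_{r\bmod d}.$$
Summing over $r,s\ge0$ with $r\equiv s\pmod d$, we have
$$(f(\tau)\,|\,f(\tau')-f(\tau))=\sum_{r\equiv s}\lambda^{-(r+s)\alpha/2}\,e^{i\lambda^r\tau}\big(e^{-i\lambda^s\tau'}-e^{-i\lambda^s\tau}\big).$$
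The terms with $r=s$ contribute $\Psi(h)$ to $\beta$. By (11), the terms with $r>s$ have total modulus at most $\eta A_\alpha|h|^\alpha$. For $r<s$, write
$$e^{i\lambda^r\tau}\big(e^{-i\lambda^s\tau'}-e^{-i\lambda^s\tau}\big)=e^{i(\lambda^r-\lambda^s)\tau'}-e^{i(\lambda^r-\lambda^s)\tau}+\big(e^{i\lambda^r\tau}-e^{i\lambda^r\tau'}\big)e^{-i\lambda^s\tau'}.$$
The last summands again contribute at most $\eta A_\alpha|h|^\alpha$ in modulus. Since $|1-\zeta|\le2$, the desired inequality holds with
$$\sigma(\tau)=\operatorname{Re}\Big[(1-\zeta)\sum_{r\equiv s,\ r<s}\lambda^{-(r+s)\alpha/2}e^{i(\lambda^r-\lambda^s)\tau}\Big].$$
This function is bounded, and it is $\frac\alpha2$-Hölder by (11) with $\theta=\alpha/2$.

`Step 3:` There is a bounded map $q:\mathbb R\to H=\mathbb C^{d+1}$ such that
$$\big|\beta(q(\tau),q(\tau')-q(\tau))-\Psi(\tau-\tau')\big|\le2c|\tau-\tau'|^\alpha.$$

Let $\nu=\operatorname{Re}(1-\zeta)>0$ and $q=(f,g)$, where $g=(L-2\sigma/\nu)^{1/2}$ and $L$ is a large constant. The last coordinate contributes
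$$\nu g(\tau)\big(g(\tau')-g(\tau)\big)=\sigma(\tau)-\sigma(\tau')-\tfrac\nu2\big(g(\tau')-g(\tau)\big)^2$$
to $\beta$. As $\sigma$ is bounded and $\frac\alpha2$-Hölder, the final term has modulus at most $c|\tau-\tau'|^\alpha$ once $L$ is large enough. Now apply `Step 2`.

`Last Step:` The pair $(H,U)$ is $p$-admissible.

Define $0=\tau_0<\tau_1<\cdots$ by $c(\tau_j-\tau_{j-1})^\alpha=e_j$. After rescaling $(e_j)$, all $\tau_j$ are at most $h_0$. Put $q_j=q(\tau_j)$. By `Step 1` and `Step 3`,
$$\beta(q_l,q_j-q_l)\ge c(\tau_l-\tau_j)^\alpha\ge e_l.$$
Using also the subadditivity of $h\mapsto h^\alpha$, we get
$$\beta(q_j,q_l-q_j)\ge-2(A_\alpha+c)(\tau_l-\tau_j)^\alpha\ge-2(A_\alpha/c+1)\,2^{n+1}e_j.$$
Thus (8) holds with an integer $B$ that does not depend on $(e_j)$. ☐

**Theorem 4.3.** *Let $N\ge2$, and let $(a_k)_{k\ge1}$ be nonincreasing and nonnegative. Consider the statement*

$(\ast)$ *there are nonempty closed convex sets $C_1,\dots,C_N\subseteq X$ and $x\in X$ with $\delta_k(x)\ge a_k$ for all $k\ge1$.*

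(i) *Suppose that $\dim X=\infty$, or that $N=2$ and $\dim X\ge2$. Then $(\ast)$ holds if and only if $\sum_kk^{N/2-1}a_k^N<\infty$.*

(ii) *For $2<p<N$, there is an integer $d(N,p)$ such that $(\ast)$ holds whenever $\dim X\ge d(N,p)$ and $\sum_kk^{p/2-1}a_k^p<\infty$.*

*Proof.* Necessity in (i) is Theorem 3.1. For the remaining assertions, combine Propositions 4.1 and 4.2, and embed $\mathbb R\times H$ in $X$ by a linear isometry. ☐

**Corollary 4.4.** *Let $\theta\ge0$. The inequalities*
$$\delta_k(x)\ge k^{-1/2}\big(\log(k+1)\big)^{-\theta}\qquad(k\ge1)$$
*hold for some $N$ sets and some point in some Hilbert space if and only if $\theta>1/N$. In that case, the space can be chosen finite-dimensional. In particular, there are three closed convex sets and a point $x$ in a Euclidean space for which $\sum_k\delta_k(x)^2=\infty$.*

*Proof.* For this sequence $(a_k)$, the series $\sum_k k^{p/2-1}a_k^p$ converges exactly when $p\theta>1$. Necessity follows from Theorem 3.1. For sufficiency, use Theorem 4.3(i) if $N=2$, and Theorem 4.3(ii) with $\max\{2,1/\theta\}<p<N$ if $N\ge3$. The last assertion is the case $N=3$, $\theta=\frac12$. ☐

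*Remark* 4.5. The dimension in Theorem 4.3(ii) depends on $p$. For $N\ge3$, we have not determined the best exponent in a Euclidean space of prescribed dimension.
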